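\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm,enumerate}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\def\P{{\mathbb P}}
\newcommand{\ep}{\epsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\vd}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\title[Rates for the boundaries of a sequential test]{How fast can the boundaries of a Bayesian sequential test of a Brownian drift converge?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62L10, 60G40; Secondary 62C10, 26A48}
\keywords{Sequential testing; optimal stopping boundaries; integral test; logarithmic convexity}

\begin{document}

\begin{abstract}
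Consider the Bayes sequential test for the sign of a Brownian drift, with $0$-$1$ loss, a constant sampling cost and a sub-Gaussian prior charging both hypotheses. Ekstr\"om and Vaicenavicius proved that its boundaries, on the scale of the posterior probability, converge monotonically. We show that for every such prior the distance between the boundaries has a log-convex minorant $f$ with $\int_1^\infty\sqrt{f(t)/t}\ud t=\infty$. This bound is optimal: every such $f$ that tends to zero is, up to constant factors, the distance between the boundaries for some prior. In particular, the order $t^{-1}(\log t)^{-\gamma}$ occurs if and only if $\gamma\le2$. We also characterise, up to constant factors, all rates of convergence for priors with a gap between the hypotheses and for symmetric priors without a gap. Lower bounds follow for the tail of the sample size and for the error of the finite-horizon approximation.
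\end{abstract}

\maketitle

\section{Introduction}

A statistician watches the process
\[
X_t=Bt+W_t,
\]
where $W$ is a Brownian motion and $B$ is an independent random variable with law $\mu$, and has to decide between $H_0:B<0$ and $H_1:B\ge0$. Each unit of time costs $c>0$ and a wrong decision costs $1$. The Bayes test follows the posterior probability $\Pi_t$ of $H_1$ and stops when it leaves an interval $(b_1(t),b_2(t))$. Thus $b_2(t)$ and $1-b_1(t)$ are the probabilities that a decision for $H_1$, respectively $H_0$, taken at time $t>0$ is correct.

For a two-point prior the boundaries are constant and explicit \cite{S}. The normal prior was treated by Bather \cite{B} and, with a loss proportional to $|B|$, by Chernoff \cite{C}. For Chernoff's problem, large-time expansions are given in \cite{BC}, smooth non-normal priors are considered in \cite{SYW}, and an integral equation is found in \cite{ZM}. The theory for general priors is due to Ekstr\"om and Vaicenavicius \cite{EV}; see \cite{EW} for its discrete-time counterpart. They proved that $b_1$ and $b_2$ are continuous and monotone, and that their limits depend on $\mu$ only through the length $d$ of the gap separating the mass of $H_0$ from that of $H_1$. In particular, the width
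\[
w(t):=b_2(t)-b_1(t)
\]
tends to zero exactly when $d=0$. They also showed that the finite-horizon problems converge to the perpetual one.

Neither convergence theorem comes with a rate, and in this article we ask which rates are possible. If the cost of observation may be chosen as a function of time, then essentially any boundary is optimal for some cost \cite{FSS}. Here the cost is constant and only the prior varies. We find that the convergence can be arbitrarily slow, but that there is a precise limit to how fast it can be.

Our first main result, Theorem~\ref{T:lower}, is that for every prior (subject to the standing assumptions \eqref{E:prior} of \cite{EV}) the width $w$ lies above a log-convex function $f$ with
\begin{equation}\label{E:I}
\int_1^\infty\sqrt{\frac{f(t)}{t}}\ud t=\infty .
\end{equation}
Conversely, each log-convex $f$ that tends to zero and satisfies \eqref{E:I} is comparable to the width for some prior (Corollary~\ref{C:sharp}). A normal prior gives a width of order $1/t$. Other priors give the order $1/(t\log^2t)$, but none gives $O(1/(t\log^{2+\ep}t))$.

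The second main result, Theorem~\ref{T:rates}, describes the rates themselves, with no assumption of regular variation. Call a function $f$ that decreases to zero \emph{admissible} if, for some positive constants $K$ and $C$,
\begin{equation}\label{E:A}
f(t)^2\le Cf(t-h)f(t+h)\quad\text{whenever }0<h\le t\text{ and }\int_{t-h}^tf(s)\ud s\le K .
\end{equation}
Up to constant factors, the functions $w(t)-w(\infty)$ produced by priors with $d>0$ are exactly the admissible ones. Those produced by symmetric priors with $d=0$ are exactly the admissible ones satisfying \eqref{E:I}. Symmetry cannot be dropped from the last statement, as we show by an example. For asymmetric priors without a gap we thus obtain the optimal lower bound, but not a list of all rates.

Finally, for a test started at even odds, the width determines the logarithmic order of the probability that sampling continues beyond time $T$, and also that of the extra risk caused by a horizon $T$. Both quantities can be $O(\exp(-T^2\log^2T))$, and neither is $O(\exp(-T^2\log^{2+\ep}T))$ for any prior.

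Two of our tools are classical. We bound the continuation region from inside and outside by comparison with solvable problems, a method going back to \cite{B}. We also approximate log-convex functions by sums of exponentials, as Erd\H os and K\H ov\'ari \cite{EK} and Abakumov and Doubtsov \cite{AD} did for power series.

Section~\ref{S:form} fixes the notation and recalls what we need from \cite{EV}. Section~\ref{S:vol} relates the boundaries to the volatility of $\Pi$. The lower bound is proved in Section~\ref{S:lower}, and the attainable rates are determined in Section~\ref{S:rates}. Section~\ref{S:tail} concerns the sample size and the finite horizon, and Section~\ref{S:ex} contains the asymmetric example.

\section{Problem formulation and known properties of the boundaries}\label{S:form}

The cost $c>0$ is fixed throughout. By a \emph{prior} we mean a probability measure $\mu$ on $\R$ with
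\begin{equation}\label{E:prior}
0<\mu([0,\infty))<1\qquad\text{and}\qquad\int_\R e^{\ep b^2}\mu(\vd b)<\infty\ \text{ for some }\ep>0 .
\end{equation}
The second condition is harmless for large-time questions, since every posterior at a positive time satisfies it. A prior is \emph{symmetric} if it is invariant under $b\mapsto-b$ and has no atom at $0$.

We write $f_1\asymp f_2$, and call the two functions comparable, if $f_1/f_2$ is bounded away from $0$ and $\infty$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the prior and on $c$, but never on time.

Let $r\ge0$ be the infimum of the support of $\mu|_{[0,\infty)}$ and $l\le0$ the supremum of the support of $\mu|_{(-\infty,0)}$. The \emph{gap} is $d:=r-l$ and its midpoint is $m:=(l+r)/2$. Put
\[
n(b):=\operatorname{dist}(b,[l,r]),\qquad \lambda(b):=\tfrac12n(b)(d+n(b)),
\]
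so that
\begin{equation}\label{E:lambda}
\tfrac12(b-m)^2=\tfrac18d^2+\lambda(b)\qquad\text{for $\mu$-almost every }b .
\end{equation}
Define
\[
F^+(t,x):=\int_{[0,\infty)}e^{bx-b^2t/2}\mu(\vd b),\qquad F^-(t,x):=\int_{(-\infty,0)}e^{bx-b^2t/2}\mu(\vd b),
\]
and let $\E^\pm_{t,x}$ denote expectation when the law of $B$ is the corresponding normalised measure. These are the posterior laws of $B$ under $H_1$ and $H_0$. The posterior odds are $(F^+/F^-)(t,X_t)$, and
\[
\partial_x\log\frac{F^+}{F^-}=\E^+_{t,x}[B]-\E^-_{t,x}[B]=d+R(t,x),
\]
where
\[
R(t,x):=\E^+_{t,x}[n(B)]+\E^-_{t,x}[n(B)] .
\]
The map $x\mapsto\log(F^+/F^-)(t,x)$ is an increasing bijection of $\R$. We denote its inverse by $z\mapsto x(t,z)$ and call $x(\cdot,z)$ a level curve. The variables $z\in\R$ and $\pi\in(0,1)$ are always linked by $z=\log(\pi/(1-\pi))$. We set
\[
\rho(t,z):=R(t,x(t,z)),\qquad H(t,z):=(d+\rho(t,z))^2-d^2,
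\]
and, at even odds,
\[
\Delta(t):=d+\rho(t,0),\qquad H(t):=H(t,0)=\Delta(t)^2-d^2 .
\]

With $g(\pi):=\pi\wedge(1-\pi)$, the value function of the testing problem is
\[
v(t,\pi):=\inf_\tau\E\left[g(\Pi_{t+\tau})+c\tau\mid\Pi_t=\pi\right].
\]
Restricting to $\tau\le T-t$ gives the finite-horizon value $v^T(t,\pi)$. The next proposition collects Propositions 3.6, 4.1, 4.3, 4.5, 4.7, 6.1 and 6.2, Corollary 3.8, and Theorems 4.6 and 4.9 of \cite{EV}.

\begin{proposition}[\cite{EV}]\label{P:EV}
For every prior the following hold.
\begin{enumerate}[(i)]
\item $\vd\Pi_t=\sigma(t,\Pi_t)\ud\hat W_t$ for a Brownian motion $\hat W$, where
\[
\sigma(t,\pi)=\pi(1-\pi)(d+\rho(t,z))>0 .
\]
The function $\rho$ is $C^1$ and non-increasing in $t$.
\item For each $z$ we have $\rho(t,z)\to0$ and $x(t,z)/t\to m$ as $t\to\infty$.
\item The function $v$ is continuous, and concave in $\pi$. Moreover, $v(t,\pi)<g(\pi)$ if and only if $b_1(t)<\pi<b_2(t)$, where $b_1$ and $b_2$ are continuous, $b_1$ is non-decreasing, $b_2$ is non-increasing and $0<b_1<1/2<b_2<1$.
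\item The first exit time $\tau^*$ of $\Pi$ from this region is optimal.
\end{enumerate}
\end{proposition}

We also need the solution for two-point priors \cite{S}. For $q\ge0$ define $\xi(q)\ge0$ and $\beta(q)\in[1/2,1)$ by
\[
\xi(q)+\sinh\xi(q)=\frac q{4c},\qquad\beta(q):=\frac{e^{\xi(q)}}{1+e^{\xi(q)}} .
\]
The function $\beta$ is smooth on $[0,\infty)$, with $\beta'>0$. Let $\psi(\pi):=(2\pi-1)\log(\pi/(1-\pi))$. Then $\psi''(\pi)=\pi^{-2}(1-\pi)^{-2}$ and $\psi'(\beta(q))=q/(2c)$. For $q>0$ put $I_q:=(1-\beta(q),\beta(q))$ and
\begin{equation}\label{E:V}
V_q(\pi):=1-\beta(q)+\frac{2c}q\big(\psi(\beta(q))-\psi(\pi)\big),\qquad\pi\in I_q,
\end{equation}
with $V_q:=g$ outside $I_q$. Then $V_q$ is concave and $C^1$, and $V_q<g$ on $I_q$. A two-point prior with gap $d$ has $v(t,\cdot)=V_{d^2}$.

\section{The boundaries in terms of the volatility}\label{S:vol}

In this section we assume that $\mu$ is not a two-point distribution, so that $R>0$. We show that both boundaries converge at the rate $H(t)$.

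\subsection{Local behaviour of the volatility}
Let $z_0:=\xi(d^2)+1$. By Proposition~\ref{P:EV}(ii) there is $M>|m|$ such that the set
\[
\Gamma:=\{(t,x):t\ge0,\ |x|\le M(1+t)\}
\]
contains all level curves with $|z|\le z_0$.

\begin{lemma}\label{L:reg}
\leavevmode
\begin{enumerate}[(i)]
\item On $\Gamma$ we have $\E^\pm_{t,x}[\lambda(B)]+|\partial_tR|+|\partial_xR|\le CR$.
\item For $t\ge0$ and $|z|\le z_0$,
\[
|\partial_tx-m|+|\partial_z\rho|\le\frac{C\rho}{d+\rho}\qquad\text{and}\qquad|\partial_t\rho|\le C\rho .
\]
In particular, $|H'(t)|\le CH(t)$.
\item There is $C_0\ge1$ such that, for all large $t$,
\[
H(t)/C_0\le H(t,z)\le C_0H(t)\qquad\text{whenever }|z|\le\xi(d^2+C_0H(t)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu$ be the restriction of $\mu(\vd b)$ or of $n(b)\mu(\vd b)$ to one of the two half-lines, and suppose that $\nu\neq0$. We claim that the probability measure proportional to $e^{bx-b^2t/2}\nu(\vd b)$ has a second moment that is bounded on $\Gamma$. For $t\le1$ this follows from \eqref{E:prior} and compactness. For $t\ge1$ the weight is proportional to $e^{-t(b-x/t)^2/2}$, with $|x/t|\le2M$. Choose $a$ with $\nu([-a,a])>0$. The weight at any point with $|b|\ge a+4M$ is at most the weight at any point of $[-a,a]$. The second moment is therefore at most $(a+4M)^2+\int b^2\nu(\vd b)/\nu([-a,a])$, which proves the claim.

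Suppose that $\E^+_{t,x}[n(B)]$ does not vanish identically. Its logarithmic derivative in $x$ is a difference of first moments of two such measures, and its logarithmic derivative in $t$ is half a difference of second moments. The ratio $\E^+_{t,x}[\lambda(B)]/\E^+_{t,x}[n(B)]$ is the mean of $(d+n(b))/2\le(d+|b|)/2$ under one of them. All three quantities are thus bounded on $\Gamma$. The same applies to $\E^-$, and (i) follows.

Implicit differentiation and \eqref{E:lambda} give
\[
\partial_zx=\frac1{d+\rho},\qquad\partial_tx=m+\frac{\E^+_{t,x}[\lambda(B)]-\E^-_{t,x}[\lambda(B)]}{d+\rho},
\]
so (ii) follows from (i) and the chain rule.

If $d>0$, then by (ii) $\log\rho(t,\cdot)$ is Lipschitz on $[-z_0,z_0]$, uniformly in $t$. Hence $H(t,z)\asymp H(t)$ there, and (iii) follows because $H(t)\to0$. If $d=0$, then $\rho(t,\cdot)$ itself is uniformly Lipschitz on $[-z_0,z_0]$, while $\xi(2H(t))\le\rho(t,0)^2/(4c)=o(\rho(t,0))$. In this case (iii) holds with $C_0=2$.
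\end{proof}

\subsection{Inner and outer bounds}

\begin{proposition}\label{P:comp}
We have $b_2(\infty)=1-b_1(\infty)=\beta(d^2)$ and
\[
b_2(t)-b_2(\infty)\asymp b_1(\infty)-b_1(t)\asymp H(t),\qquad t\ge0 .
\]
\end{proposition}

\begin{proof}
For $\pi\in I_q$,
\begin{equation}\label{E:gen}
\tfrac12\sigma(s,\pi)^2V_q''(\pi)+c=\frac cq\big(q-d^2-H(s,z)\big).
\end{equation}
Fix a large $t$ and take $q=d^2+C_0H(t)$. By Lemma~\ref{L:reg}(iii) and the monotonicity of $H(\cdot,z)$, the right-hand side of \eqref{E:gen} is non-negative for $s\ge t$. Outside $I_q$ the function $V_q$ is affine on each side, and $V_q'$ is Lipschitz. By It\^o's formula, $V_q(\Pi_s)+cs$ is a submartingale for $s\ge t$. Since $V_q\le g$, we get $v(t,\cdot)\ge V_q$, and so $(b_1(t),b_2(t))\subset I_q$.

For the inner bound we let $q$ depend on time. Put $q(s):=d^2+\ep H(s)$ with $\ep\in(0,1)$. When \eqref{E:V} is differentiated in $q$, the terms containing $\beta'$ cancel. As $\psi$ is convex and non-negative with $\psi(1/2)=0$, we find on $I_q$ that
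\[
|\partial_qV_q|\le\frac{2c}{q^2}\psi(\beta(q))=\frac{\psi(\beta(q))}{q\,\psi'(\beta(q))}\le\frac1{2q}.
\]
By \eqref{E:gen} and Lemma~\ref{L:reg}, for large $s$ and $\pi\in I_{q(s)}$,
\[
\Big(\partial_s+\tfrac12\sigma^2\partial_\pi^2\Big)V_{q(s)}(\pi)+c\le\frac{H(s)}{q(s)}\Big(\frac{C\ep}2+c\ep-\frac c{C_0}\Big),
\]
which is negative if $\ep$ is small. Start $\Pi$ at a large time $t$ from $\pi\in I_{q(t)}$, and let $\tau$ be the first $u$ with $\Pi_{t+u}\notin I_{q(t+u)}$. Then $V_{q(t+u)}(\Pi_{t+u})+cu$, stopped at $\tau$, is a non-negative supermartingale. Hence $\E[\tau]<\infty$ and
\begin{equation}\label{E:inner}
v(t,\pi)\le\E[g(\Pi_{t+\tau})+c\tau]\le V_{q(t)}(\pi)<g(\pi).
\end{equation}

For large $t$, both $b_2(t)$ and $1-b_1(t)$ therefore lie between $\beta(d^2+\ep H(t))$ and $\beta(d^2+C_0H(t))$. Since $\beta'(d^2)>0$, the result follows for large $t$. It extends to all $t$ because the three functions being compared are finite, non-increasing and eventually positive.
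\end{proof}

The values of the limits were already known \cite[Theorem 6.3]{EV}. We record two consequences that hold for every prior, including two-point priors:
\begin{equation}\label{E:w}
w(t)\asymp\Delta(t)^2\qquad\text{and}\qquad\tfrac12-v(t,\tfrac12)\ge\kappa\Delta(t)^2 .
\end{equation}
The first is Proposition~\ref{P:comp} if $d=0$, and both sides are comparable to $1$ if $d>0$. The second follows from \eqref{E:inner} for large $t$, because $q(t)\asymp\Delta(t)^2$ and $(\frac12-V_q(\frac12))/q$ is positive and continuous with a positive limit at $q=0$. For bounded $t$ it follows from Proposition~\ref{P:EV}(iii).

\section{A lower bound valid for all priors}\label{S:lower}

Prior mass at distance $a$ from the origin keeps the volatility up for a time of order $a^{-2}$. Rapid convergence therefore requires each dyadic scale to carry only a small fraction of the nearby mass. The proof below shows that these fractions cannot be summable, since otherwise some of the mass of $H_0$ would have to sit at the origin.

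\begin{theorem}\label{T:lower}
For every prior there is a positive, continuous, non-increasing and log-convex function $f\le w$ on $[0,\infty)$ that satisfies \eqref{E:I}. In particular,
\[
\int_1^\infty\sqrt{\frac{b_2(t)-b_1(t)}t}\ud t=\infty .
\]
\end{theorem}

\begin{proof}
If $d>0$, a constant $f$ will do, so let $d=0$. For $j\ge0$ put
\[
a_j:=2^{-j},\qquad p_j:=\inf_{t\ge0}\frac{\Delta(t)e^{a_j^2t/2}}{a_j},
\]
and let $k(t):=\sup_jp_ja_je^{-a_j^2t/2}$. It suffices to prove that $\sum_jp_j=\infty$. Indeed, $k$ is then positive, continuous, non-increasing and log-convex, $k\le\Delta$, and
\[
\int_{4^j}^{4^{j+1}}\frac{k(t)}{\sqrt t}\ud t\ge2e^{-2}p_j .
\]
By \eqref{E:w}, the function $f=\kappa k^2$ has the required properties for small $\kappa$.

Suppose instead that $\sum_jp_j<\infty$. Choose times $t_j$ such that the numbers
\[
\ep_j:=\Delta(t_j)e^{a_j^2t_j/2}/a_j
\]
are summable. Put $x_j:=x(t_j,0)$ and $Z_j:=F^+(t_j,x_j)=F^-(t_j,x_j)$. Then $Z_j\le1$, because $F^+\le1$ for $x\le0$ and $F^-\le1$ for $x\ge0$. Consider the truncated transforms
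\[
\phi_j^+(x):=\int_{[0,a_j]}e^{bx}\mu(\vd b),\qquad\phi_j^-(x):=\int_{[-a_j,0)}e^{bx}\mu(\vd b).
\]
For all $i$ and $j$,
\[
\phi_i^\pm(x_j)=Z_j\,\E^\pm_{t_j,x_j}\big[e^{B^2t_j/2};\,|B|\le a_i\big]\qquad\text{and}\qquad\E^\pm_{t_j,x_j}|B|\le\Delta(t_j).
\]
Apply Markov's inequality for $i=j+1$. For $i=j$, use the convexity bound
\begin{equation}\label{E:cvx}
e^{y^2t/2}\le1+\frac ya\,e^{a^2t/2},\qquad0\le y\le a .
\end{equation}
This gives
\begin{equation}\label{E:trunc}
(1-2\ep_j)Z_j\le\phi_{j+1}^\pm(x_j)\le\phi_j^\pm(x_j)\le(1+\ep_j)Z_j .
\end{equation}

The function $\phi^+_{j+1}$ is non-decreasing and $\phi^-_{j+1}$ is non-increasing, so at least one of them is as large at $x_{j+1}$ as at $x_j$. By \eqref{E:trunc},
\[
(1+\ep_{j+1})Z_{j+1}\ge(1-2\ep_j)Z_j .
\]
Since $\sum_j\ep_j<\infty$, it follows that $\inf_jZ_j>0$. Hence $\phi_j^-(x_j)\ge\kappa$ for all large $j$. On the other hand, $\phi_j^-(x)\to0$ for every fixed $x$. Consequently $x_j\to-\infty$.

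There are therefore arbitrarily large $i$ such that $x_j\le x_i$ for all $j\ge i$. Each difference $\phi_j^--\phi_{j+1}^-$ is non-increasing in $x$, so for such $i$ the bounds \eqref{E:trunc} yield
\[
\kappa\le\phi_i^-(x_i)=\sum_{j\ge i}(\phi_j^--\phi_{j+1}^-)(x_i)\le\sum_{j\ge i}(\phi_j^--\phi_{j+1}^-)(x_j)\le3\sum_{j\ge i}\ep_j .
\]
The right-hand side tends to zero, which is a contradiction.
\end{proof}

\section{The attainable rates of convergence}\label{S:rates}

A \emph{rate function} is a positive, continuous, non-increasing function on $[0,\infty)$ that tends to zero. It is \emph{admissible} if \eqref{E:A} holds for some $K,C>0$. A rate function comparable to an admissible one is again admissible.

\begin{theorem}\label{T:rates}
Let $f$ be a rate function.
\begin{enumerate}[(a)]
\item Let $d>0$. There is a prior with gap $d$ and $w-w(\infty)\asymp f$ if and only if $f$ is admissible.
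\item There is a symmetric prior with $d=0$ and $w\asymp f$ if and only if $f$ is admissible and satisfies \eqref{E:I}.
\end{enumerate}
In both cases the prior can be chosen symmetric and discrete, with bounded support.
\end{theorem}

By Proposition~\ref{P:comp}, we have to decide when $H\asymp f$, and each of the two boundaries then converges at the rate $f$. The necessity of \eqref{E:I} in (b) is contained in Theorem~\ref{T:lower}. The rest of the theorem consists of Propositions~\ref{P:nec}, \ref{P:gap} and \ref{P:nogap} below.

\subsection{Necessity of admissibility}

\begin{proposition}\label{P:nec}
Suppose that $\mu$ is not a two-point distribution, and that $d>0$ or $\mu$ is symmetric. Then for every $K>0$ there is $C$ such that $H$ satisfies \eqref{E:A}.
\end{proposition}

\begin{proof}
Fix $0<h\le t$ with $\int_{t-h}^tH\le K$, and put $s:=t-h$. The constants below do not depend on $s$ or $h$.

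\smallskip\noindent\underline{Case 1: $d>0$.} Here $H\asymp\rho(\cdot,0)$, and $\int_s^{s+2h}H\le2K$ by monotonicity. Let $y(u):=x(s,0)+mu$ for $0\le u\le2h$, so that $(s+u,y(u))\in\Gamma$. Lemma~\ref{L:reg}(ii) gives $|x(s+u,0)-y(u)|\le C$. By Lemma~\ref{L:reg}(i),
\begin{equation}\label{E:line}
R(s+u,y(u))\asymp H(s+u),\qquad0\le u\le2h .
\end{equation}
Write $\E^\pm$ for $\E^\pm_{s,y(0)}$, and let $N^\pm(u):=\E^\pm[e^{-u\lambda(B)}]$. By \eqref{E:lambda},
\[
R(s+u,y(u))=\sum_\pm\frac{\E^\pm[n(B)e^{-u\lambda(B)}]}{N^\pm(u)} .
\]
Lemma~\ref{L:reg}(i) and \eqref{E:line} show that
\[
0\le-(\log N^\pm)'(u)=\E^\pm_{s+u,y(u)}[\lambda(B)]\le CH(s+u),
\]
so $\kappa\le N^\pm\le1$ on $[0,2h]$. On this interval $H(s+u)$ is thus comparable to the log-convex function $\sum_\pm\E^\pm[n(B)e^{-u\lambda(B)}]$, and \eqref{E:A} follows.

\smallskip\noindent\underline{Case 2: $d=0$ and $\mu$ is symmetric.} Now $x(\cdot,0)=0$ and $\Delta(t)=2\E^+_{t,0}[B]$. Let $Y$ have the law of $\sqrt hB$ under $\E^+_{t,0}$, and put
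\[
A(u):=\frac{\sqrt h}2\,\Delta(s+uh)=\frac{\E[Ye^{(1-u)Y^2/2}]}{\E[e^{(1-u)Y^2/2}]},\qquad0\le u\le2 .
\]
The function $A$ is non-increasing, and hence $uA(u)^2\le K$ for $u\le1$. We have to show that $A(1)^2\le CA(0)A(2)$.

Choose $a>0$ such that $\E[Y;Y\le a]$ and $\E[Y;Y\ge a]$ are both at least $\E[Y]/2=A(1)/2$. Then $A(2)\ge e^{-a^2/2}A(1)/2$, so it suffices to prove that
\begin{equation}\label{E:back}
A(1)e^{a^2/2}\le CA(0).
\end{equation}
This is clear if $a$ is bounded in terms of $K$. We may therefore assume that $e^{8K-3a^2/8}\le1/4$. Then $u:=16K/a^2<1$ and $A(u)\le a/4$. Let $N:=\E[e^{(1-u)Y^2/2}]$. Restricting the numerator of $A(u)$ to $\{Y\ge a\}$ gives
\begin{equation}\label{E:N}
A(1)e^{a^2/2}\le2e^{8K}A(u)N\le\tfrac12e^{8K}aN .
\end{equation}
Under the law with density $e^{(1-u)Y^2/2}/N$ the mean of $Y$ is at most $a/4$, so $\{Y\le a/2\}$ has probability at least $1/2$. Together with \eqref{E:cvx} and \eqref{E:N}, this yields
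\[
N\le2\,\E[e^{Y^2/2};Y\le a/2]\le2+\frac{4A(1)}ae^{a^2/8}\le2+2e^{8K-3a^2/8}N\le2+\frac N2 .
\]
Thus $N\le4$, and \eqref{E:back} follows from the first inequality in \eqref{E:N}.
\end{proof}

\subsection{Admissible functions and mixtures of exponentials}
The first lemma is a version for Laplace transforms of the approximation results in \cite{EK,AD}. We give a proof in the form needed here.

\begin{lemma}\label{L:exp}
Let $G$ be positive, continuous, non-increasing and log-convex on $[0,\infty)$. Then $G(t)\asymp\int e^{-\lambda t}\eta(\vd\lambda)$ for a finite discrete measure $\eta$ with bounded support in $[0,\infty)$.
\end{lemma}

\begin{proof}
The function $\chi:=-\log G$ is concave and non-decreasing. Put $u_0:=0$. Given $u_j$, let $u_{j+1}$ be the first point for which the largest vertical distance between $\chi$ and its chord over $[u_j,u_{j+1}]$ equals $1$. Let $\ell_j$ be the affine function extending this chord, and let $s_j$ be a point where the distance is attained. If there is no such $u_{j+1}$, we stop, put $u_{j+1}:=\infty$, and let $\ell_j$ be the limit of the chords over $[u_j,u]$ as $u\to\infty$. Since $\chi$ increases by at least $1$ over each bounded interval $[u_j,u_{j+1}]$, the intervals cover $[0,\infty)$.

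We have $\chi-1\le\ell_j\le\chi$ on the $j$th interval and $\ell_j\ge\chi$ off it. The slopes of the $\ell_j$ are non-negative and non-increasing in $j$. Comparing values at $s_j$ shows that $\ell_{j-1}\ge\ell_j+1$ on $[s_j,\infty)$ and $\ell_{j+1}\ge\ell_j+1$ on $[0,s_j]$. Therefore $\ell_i\ge\chi+|i-j|-1$ on the $j$th interval, for every $i$. It follows that
\[
G\le\sum_ie^{-\ell_i}\le G\sum_{k\in\mathbb Z}e^{1-|k|}. \qedhere
\]
\end{proof}

The next lemma turns the local condition \eqref{E:A} into a global one.

\begin{lemma}\label{L:global}
Let $f$ be an admissible rate function. Then, for some $N>0$, the function $f(t)\exp(-N\int_0^tf)$ is comparable to a positive, continuous, non-increasing and log-convex function.
\end{lemma}

\begin{proof}
Let $\varphi:=-\log f$ and $S(t,h):=\varphi(t-h)-2\varphi(t)+\varphi(t+h)$. By assumption there are $A,K>0$ such that $S(t,h)\le A$ whenever $\int_{t-h}^tf\le K$. Put
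\[
A_1:=A+2,\qquad N:=4A_1/K,\qquad\Phi(t):=\varphi(t)+N\int_0^tf .
\]
We claim that no chord of $\Phi$ rises more than $A_1$ above $\Phi$. The least concave majorant of $\Phi$ then lies between $\Phi$ and $\Phi+A_1$. It is non-decreasing because it is bounded below, and we may replace its value at $0$ by its right limit. So the claim proves the lemma.

Suppose that the chord over $[s,u]$ exceeds $\Phi$ by more than $A_1$, and let $t\in(s,u)$ be a point of largest excess. Write the slope of the chord as $p+Nf(t)$. Then
\begin{equation}\label{E:touch}
\varphi(y)-\varphi(t)\ge p(y-t)+NQ(y),\qquad s\le y\le u,
\end{equation}
where $Q(y):=\int_t^y(f(t)-f(y'))\ud y'\ge0$. At $y=s$ and at $y=u$ the two sides of \eqref{E:touch} differ by more than $A_1$.

We first show that $f$ halves soon after $t$. Since $\varphi$ is non-decreasing, taking $y<t$ in \eqref{E:touch} gives $p\ge0$. Taking $y=u$ then gives $\varphi(u)-\varphi(t)>A_1$. Hence there are $t<y_1<y_2<u$ with $f(y_1)=f(t)/2$ and $\varphi(y_2)-\varphi(t)=A_1$. Let $k:=y_2-y_1$. As $Q(y_2)\ge kf(t)/2$, the inequality \eqref{E:touch} gives $kf(t)\le2A_1/N=K/2$. If $y_1-t\ge k$, then $\int_{y_1-k}^{y_1}f\le K$ and $S(y_1,k)\ge A_1-2\log2>A$, which is impossible. Therefore
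\begin{equation}\label{E:half}
(y_1-t)f(t)\le K/2 .
\end{equation}

Now let $h$ be the largest number with $h\le\min(t-s,u-t)$ and $\int_{t-h}^tf\le K$. Then $S(t,h)\le A$. Add the inequalities \eqref{E:touch} for $y=t-h$ and $y=t+h$. If one of these points were an endpoint of $[s,u]$, we would obtain $S(t,h)>A_1$. Hence $\int_{t-h}^tf=K$, so that $Q(t-h)=K-hf(t)\ge0$. By \eqref{E:half},
\[
Q(t+h)\ge\tfrac12(t+h-y_1)f(t)\ge\tfrac12hf(t)-\tfrac14K .
\]
The sum of the two inequalities thus gives
\[
S(t,h)\ge N\big(\tfrac34K-\tfrac12hf(t)\big)\ge\tfrac14NK=A_1>A,
\]
a contradiction.
\end{proof}

\begin{corollary}\label{C:hazard}
If $f$ is an admissible rate function, then $f\asymp-Z'/Z$, where $Z(t)=\int e^{-\lambda t}\nu(\vd\lambda)$ for a discrete probability measure $\nu$ with bounded support in $[0,\infty)$.
\end{corollary}

\begin{proof}
Let $Z_0(t):=\exp(-N\int_0^tf)$. By Lemmas~\ref{L:global} and \ref{L:exp}, $-Z_0'(t)\asymp\int e^{-\lambda t}\eta(\vd\lambda)$. Since $Z_0'$ is integrable, $\eta$ has no atom at $0$ and the measure $\lambda^{-1}\eta(\vd\lambda)$ is finite. Add to it an atom at $0$ of mass $Z_0(\infty)$. The Laplace transform $Z$ of the resulting measure satisfies $-Z'\asymp-Z_0'$ and $Z(\infty)=Z_0(\infty)$. Hence $Z\asymp Z_0$ and $-Z'/Z\asymp f$. Normalising the measure does not change $Z'/Z$.
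\end{proof}

\subsection{Construction of the priors}

\begin{proposition}\label{P:gap}
For every admissible rate function $f$ and every $d>0$ there is a symmetric discrete prior with bounded support, gap $d$ and $H\asymp f$.
\end{proposition}

\begin{proof}
Let $\Lambda$ have the law $\nu$ of Corollary~\ref{C:hazard}, and let $B=\pm\sqrt{d^2/4+2\Lambda}$ with an independent fair sign. Since $-Z'/Z\to0$, the support of $\nu$ contains $0$. The gap is therefore $d$, and $\lambda(B)=\Lambda$. As $B$ is bounded, $\kappa\Lambda\le n(B)\le C\Lambda$. By symmetry $x(\cdot,0)=0$, so
\[
H(t)\asymp\rho(t,0)\asymp\frac{\E[\Lambda e^{-\Lambda t}]}{\E[e^{-\Lambda t}]}=-\frac{Z'(t)}{Z(t)}\asymp f(t). \qedhere
\]
\end{proof}

Without a gap, $\Delta$ is a tilted mean of $\sqrt\Lambda$ rather than of $\Lambda$. The derivative of $Z$ is then replaced by a derivative of order one half, and this is where \eqref{E:I} enters.

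\begin{proposition}\label{P:nogap}
For every admissible rate function $f$ satisfying \eqref{E:I} there is a symmetric discrete prior with bounded support, $d=0$ and $H\asymp f$.
\end{proposition}

\begin{proof}
By Corollary~\ref{C:hazard} we may assume that $f=-Z'/Z$. Put $k:=-Z''/Z'$. This function is non-increasing because $-Z'$ is log-convex, and $k\ge f$ because $Z$ is log-convex. Also $-f'/f=k-f$. Define
\[
U(t):=\exp\Big(-\int_0^t\big(\tfrac12f+\sqrt{fk}\big)\Big),\qquad G:=\sqrt f\,U .
\]
Then $G(t)\to0$, and
\[
L:=-G'/G=\tfrac12k+\sqrt{fk}
\]
is positive, non-increasing and comparable to $k$. In particular $G$ is log-convex, and $-U'\asymp\sqrt{fk}\,U\asymp\sqrt L\,G$. We claim that, uniformly in $t$,
\begin{equation}\label{E:abel}
\int_t^\infty\frac{G(s)}{\sqrt{s-t}}\ud s\asymp\int_t^\infty\sqrt{L(s)}\,G(s)\ud s\asymp U(t)-U(\infty).
\end{equation}

Only the first relation needs proof. Define $\theta(u)$ for $u\ge0$ by $G(t+\theta(u))=e^{-u}G(t)$. Then $\theta(0)=0$, and $\theta'(u)=1/L(t+\theta(u))$ is non-decreasing. By a change of variables and Tonelli's theorem, the two integrals equal
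\[
2G(t)\int_0^\infty e^{-u}\sqrt{\theta(u)}\ud u\qquad\text{and}\qquad G(t)\int_0^\infty e^{-u}\sqrt{\theta'(u)}\ud u .
\]
The monotonicity of $\theta'$ gives
\[
\sqrt{\theta'(u)}\le\sqrt{\theta(u+1)}\qquad\text{and}\qquad\sqrt{\theta(u)}\le\sum_{j=0}^{\lfloor u\rfloor}\sqrt{\theta'(u-j)} .
\]
Integrating both inequalities against $e^{-u}$ proves \eqref{E:abel}.

Taking $t=0$ in \eqref{E:abel} shows that $\int_0^\infty\sqrt{f(s)/s}\,U(s)\ud s<\infty$. In view of \eqref{E:I}, this forces $U(\infty)=0$.

By Lemma~\ref{L:exp}, $G(t)\asymp\int e^{-\lambda t}\eta(\vd\lambda)$, and $\eta$ has no atom at $0$ since $G\to0$. The integral $\int_t^\infty e^{-\lambda s}(s-t)^{-1/2}\ud s$ is a constant multiple of $\lambda^{-1/2}e^{-\lambda t}$, so \eqref{E:abel} becomes
\[
\int\lambda^{-1/2}e^{-\lambda t}\eta(\vd\lambda)\asymp U(t).
\]
Let $\Lambda$ have the law proportional to the finite measure $\lambda^{-1/2}\eta(\vd\lambda)$, and let $B=\pm\sqrt{2\Lambda}$ with an independent fair sign. This is a symmetric prior, and
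\[
\Delta(t)=2\sqrt2\,\frac{\int e^{-\lambda t}\eta(\vd\lambda)}{\int\lambda^{-1/2}e^{-\lambda t}\eta(\vd\lambda)}\asymp\frac{G(t)}{U(t)}=\sqrt{f(t)} .
\]
Hence $d=\Delta(\infty)=0$ and $H=\Delta^2\asymp f$.
\end{proof}

This completes the proof of Theorem~\ref{T:rates}.

\subsection{Optimality of the lower bound}

\begin{corollary}\label{C:sharp}
Every log-convex rate function satisfying \eqref{E:I} is comparable to the width $w$ for some prior. For an arbitrary rate function $f$, the following are equivalent.
\begin{enumerate}[(i)]
\item Some prior has $w=O(f)$.
\item Some symmetric prior has $w=O(f)$.
\item $f$ lies above a log-convex rate function satisfying \eqref{E:I}.
\end{enumerate}
\end{corollary}

\begin{proof}
A log-convex function satisfies \eqref{E:A} with $C=1$. Theorem~\ref{T:rates}(b) therefore gives the first statement, and with it the implication from (iii) to (ii). Trivially (ii) implies (i), and (i) implies (iii) by Theorem~\ref{T:lower}.
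\end{proof}

\begin{example}[Powers and logarithms]
A rate function with $f(2t)\ge\kappa f(t)$ for all $t$ is admissible, since $t+h\le2t$ in \eqref{E:A}. For $a>0$, the order $t^{-a}(\log t)^{-\gamma}$ is therefore always attained by a prior with a gap. By Theorems~\ref{T:lower} and \ref{T:rates}(b), it is attained without a gap if and only if $a<1$, or $a=1$ and $\gamma\le2$.
\end{example}

\begin{example}[Exponential rates]
The function $\exp(-t^a)$ is admissible if and only if $0<a\le1$. For $a>1$, condition \eqref{E:A} fails with $h=t/2$ and $t\to\infty$.
\end{example}

\begin{example}[Arbitrarily slow convergence]
If $1/f$ is $1$-Lipschitz, then $f$ is admissible, because $f(t)/f(t+h)\le1+hf(t)\le1+K$ in \eqref{E:A}. Such an $f$ also satisfies \eqref{E:I}. Given any rate function $f_0$, take $1/f$ to be the largest $1$-Lipschitz minorant of $1/f_0$. Then $f$ is a rate function with $f\ge f_0$. So for every $d\ge0$ the convergence in \cite[Theorem 6.3]{EV} can be as slow as one wishes.
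\end{example}

\section{The sample size and the finite-horizon approximation}\label{S:tail}

In this section the test starts at time $0$ from $\Pi_0=1/2$. By \cite[Theorem 4.6]{EV}, the error
\[
\mathcal E(T):=v^T(0,\tfrac12)-v(0,\tfrac12)
\]
tends to zero. Its size is governed by $J(T):=\int_0^T\vd t/w(t)$.

\begin{theorem}\label{T:tail}
For every prior there is $C$ such that, for all $T>0$,
\[
C^{-1}e^{-CJ(T)}\le\mathcal E(T)\le\P(\tau^*>T)\le Ce^{-J(T)/C}.
\]
\end{theorem}

\begin{proof}
The middle inequality follows by using the stopping time $\tau^*\wedge T$. For the other two, recall that $w\asymp\Delta^2$ by \eqref{E:w} and that $\log\Delta$ is Lipschitz. The latter holds by Lemma~\ref{L:reg}(ii), and trivially for two-point priors.

If the test is still running at $(t,\pi)$, its remaining duration $\tau$ satisfies
\[
c\,\E[\tau]=v(t,\pi)-\E[g(\Pi_{t+\tau})]\le\tfrac12-\min(b_1(t),1-b_2(t))\le w(t).
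\]
Put $s_0:=0$ and $s_{j+1}:=s_j+2w(s_j)/c$, so that $s_j\to\infty$. Markov's inequality and the Markov property give $\P(\tau^*>s_j)\le2^{-j}$. The steps have length at most $2/c$, so $w(s_{j+1})\ge\kappa w(s_j)$ and $J(s_{j+1})-J(s_j)\le C$. This proves the last inequality.

For the first inequality, put $\alpha(t):=\ep\Delta(t)^2$ and consider the strip $|\pi-\frac12|\le\alpha(t)$. If $\ep$ is small, then on this strip
\[
g(\pi)-v(t,\pi)\ge\alpha(t)\qquad\text{and}\qquad\sigma(t,\pi)\asymp\Delta(t).
\]
The first property follows from \eqref{E:w}, since $v(t,\cdot)$ is concave with $0\le v\le g$ and hence $1$-Lipschitz. The second follows from Lemma~\ref{L:reg}(ii) if $d=0$, and from $d\pi(1-\pi)\le\sigma(t,\pi)\le\sigma(0,\pi)$ if $d>0$.

Let $Q(t,\pi):=1-(\pi-\frac12)^2/\alpha(t)^2$ and $a:=\sigma^2/(2\alpha^2)$. On the strip $a\asymp1/w\ge1$, and
\begin{align*}
\Big(\partial_t+\tfrac12\sigma^2\partial_\pi^2\Big)Q^2&=4Q(1-Q)\frac{\alpha'}\alpha+a(8-12Q)\\
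&\ge a(8-C_1Q)\ge-\frac{C_1^2}{32}\,aQ^2\ge-\frac{C_2}wQ^2
\end{align*}
for some constants $C_1$ and $C_2$. If $\tau_0$ is the exit time from the open strip, then $e^{C_2J(t)}Q(t,\Pi_t)^2$, stopped at $\tau_0$, is a submartingale. It starts from $1$ and vanishes at $\tau_0$, so $\P(\tau_0>T)\ge e^{-C_2J(T)}$.

By dynamic programming, $v(t,\Pi_t)+ct$ is a submartingale. For every stopping time $\tau\le T$ we thus have
\[
\E[g(\Pi_\tau)+c\tau]-v(0,\tfrac12)\ge\E[g(\Pi_\tau)-v(\tau,\Pi_\tau)]\ge\alpha(T)\P(\tau_0>T).
\]
Since $\alpha(T)\ge\alpha(0)e^{-CT}$ and $T\le J(T)$, the first inequality follows.
\end{proof}

\begin{corollary}
There is a prior for which $\mathcal E(T)$ and $\P(\tau^*>T)$ are both $O(\exp(-T^2(\log T)^2))$. For $\gamma>2$, there is no prior for which either of them is $O(\exp(-T^2(\log T)^\gamma))$.
\end{corollary}

\begin{proof}
By Corollary~\ref{C:sharp}, some prior has $1/w(t)\asymp t(\log t)^2\log\log t$ for large $t$. Then $J(T)/(T\log T)^2\to\infty$, and the first claim follows. If the second claim failed, Theorem~\ref{T:tail} would give $T/w(T)\ge J(T)\ge\kappa T^2(\log T)^\gamma$ for large $T$. This contradicts Theorem~\ref{T:lower}.
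\end{proof}

\section{An asymmetric prior}\label{S:ex}

By Corollary~\ref{C:sharp}, asymmetry cannot make the boundaries close faster. It can, however, make them close less regularly, so Theorem~\ref{T:rates}(b) does not extend to all priors.

\begin{proposition}
There is a prior with $d=0$ for which $w$ is not admissible.
\end{proposition}

\begin{proof}
Let $a_j:=1/j!$ for $j\ge1$, and let $0<t_1<t_2<\cdots$ increase rapidly. Put $L_1(t):=t/2$, and let $L_{j+1}$ be the affine function with slope $a_{j+1}/2$ that agrees with $L_j$ at $t_j$. Give weight $1$ to the point $0$ and weight $e^{-a_jL_j(0)}$ to the point $-a_j$. If the $t_j$ grow fast enough, the weights are summable, and normalising them gives a prior with $d=0$. On the level curve $z=0$ the numbers
\[
p_j(t):=\exp\big(-a_j(x(t,0)+L_j(t))\big)
\]
sum to $1$, and $\Delta=\sum_ja_jp_j$. Define
\[
\theta_j(t):=a_{j+1}(L_{j+1}(t)-L_j(t))=\tfrac12a_{j+1}(a_j-a_{j+1})(t_j-t).
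\]
The interval $\{0\le\theta_j\le1\}$ ends at $t_j$, and its length depends only on $j$.

Since $p_k\le1$, we have $p_i\le\exp(-a_i(L_i-L_k))$ for all $i$ and $k$. In particular,
\[
p_i(t)\le e^{-a_i(a_i-a_{i+1})(t-t_i)/2}\qquad\text{and}\qquad p_i(t)\le e^{-a_i(a_{i-1}-a_i)(t_{i-1}-t)/2}.
\]
Use the first bound for $i<j$ and the second for $i>j+1$. If the differences $t_j-t_{j-1}$ grow fast enough, then for every $j$
\[
\sum_{i\ne j,j+1}p_i\le a_{j+1}\qquad\text{on }\{0\le\theta_j\le1\}.
\]
Write $\ep:=a_{j+1}/a_j=1/(j+1)$. On the same interval we then have
\[
|\Delta/a_j-p_j|\le2\ep,\qquad1-p_j-\ep\le p_{j+1}\le1-p_j,\qquad p_{j+1}=p_j^{\,\ep}e^{-\theta_j}.
\]
The last two relations give $p_j\ge1-e^{-\theta_j}-\ep$ and $p_j\le-\log p_{j+1}=\theta_j+\ep\log(1/p_j)$. For $j\ge2$ the second inequality implies $p_j\le\theta_j+\ep\log(1/\ep)$. With $\gamma:=\ep^{2/5}$, it follows that
\[
\Delta=a_j(\theta_j+o(\gamma))\qquad\text{uniformly on }\{0\le\theta_j\le2\gamma\}\text{ as }j\to\infty .
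\]

Let $t-h$, $t$ and $t+h$ be the times at which $\theta_j$ equals $2\gamma$, $\gamma$ and $0$. Then $h=O(\gamma/(\ep a_j^2))$, and as $j\to\infty$,
\[
\int_{t-h}^t\Delta(s)^2\ud s=O(\gamma^3/\ep)\to0\qquad\text{while}\qquad\frac{\Delta(t)^2}{\Delta(t-h)\Delta(t+h)}\to\infty .
\]
So $\Delta^2$ violates \eqref{E:A} for all $K$ and $C$. By \eqref{E:w}, $w$ is not admissible.
\end{proof}

\end{document}
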